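# Convergence of the LVQ Classifier from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Vector Quantization (LVQ) trains a classifier by moving a few templates, the Voronoi vectors, toward or away from labeled observations. Baras and LaVigna showed that these vectors follow an ordinary differential equation, and that they converge to an asymptotically stable equilibrium if they keep returning to a compact part of its domain of attraction.

We give a short, self-contained proof of both statements, for all gains that are summable to some power. It consists in summing one elementary inequality along the iteration. We also make explicit a moment condition which the original convergence statement omits and without which it is false.

## 1 Introduction

A classifier that is trained one observation at a time is useful only if its parameters settle. For the LVQ rule (Kohonen [1986]) this question was answered in (Baras & LaVigna [1990]). Their Theorem 1 says that the Voronoi vectors track an ordinary differential equation (ODE) over finite horizons, and their Theorem 2 gives almost sure convergence. Both are obtained by checking the hypotheses of the theory of stochastic approximation with Markov noise (Benveniste, Métivier & Priouret [1987]), where the analytic work is done.

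Two more direct approaches are known. The first is the ODE method (Kushner & Clark [1978]) for martingale noise. When the gains $\alpha_n$ are square summable, it needs the martingale convergence theorem and Gronwall's lemma (Borkar [2008, Chapter 2]). Baras and LaVigna, however, ask only that $\sum\alpha_n^\lambda<\infty$ for some $\lambda$. The shortest argument we know for this range is that of (Benaïm [1999, Propositions 4.1 and 4.2]). It bounds the maximum of the noise martingale on time windows by the inequalities of Burkholder and Hölder, sums over the windows, and passes to an interpolated path by Gronwall's lemma. A localization and a stability argument then complete the proof. For $\lambda\ge2$ this route uses $2\lambda-2$ moments.

The second approach estimates the drift of a Lyapunov function. The closest work to ours is (Nguyen et al. [2026]), which obtains convergence from $\lambda$ moments. It treats $\lambda\le2$ and $\lambda>2$ separately, the latter by a projection of the iterates and a bootstrap. It assumes a global Lyapunov function of quadratic growth, so it does not cover the local theorem considered here.

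This paper contributes the following:

- We replace the martingale estimates, the interpolation and Gronwall's lemma by a single one-step calculation, which is the same for every $\lambda>1$.
- We deduce both theorems from it. The first needs only that the mean update exists, and $\lambda$ moments of the update suffice for the second.
- We show that our moment condition is necessary for the Euclidean cost with gains $n^{-\beta}$.

The tool is a power of the amount by which the squared error exceeds a growing allowance. Its ingredients are not new. Positive parts of the error were used in stochastic approximation in (Dvoretzky [1956]), and the control of higher powers through a negative drift goes back to queueing theory (Kiefer & Wolfowitz [1956]). Growing error allowances and the removal of large steps are familiar from the differential equation method in combinatorics (Bohman [2009]; see Warnke [2019]). The passage from finite to infinite horizons is the usual lock-in argument (Borkar [2008, Chapter 4]). The simplification comes from their combination in Lemma 2.

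Section 2 fixes the notation and the assumptions. Section 3 contains the theorems and their proofs.

## 2 Description of the Algorithm

The training data $z_n=(y_n,d_{y_n})$, $n\ge1$, are independent copies of a pair $z=(y,d_y)$, consisting of an observation $y\in\mathbb R^d$ and its class $d_y\in\{1,2\}$. Let $\mathcal F_n$ be the $\sigma$-field generated by $z_1,\dots,z_n$. The Voronoi vectors $\Theta=(\theta_1,\dots,\theta_k)$ carry fixed classes $d_{\theta_i}$. Given a cost $\rho$, the cell $V_{\theta_i}$ consists of the points $x$ for which $i$ is the smallest index minimizing $\rho(\theta_i,x)$. Starting from $\Theta_0=a$, the algorithm is

$$\Theta_n=\Theta_{n-1}+\alpha_nH(\Theta_{n-1},z_n),\tag{1}$$

where

$$H_i(\Theta,z)=1_{\{y\in V_{\theta_i}\}}\big(1_{\{d_y\ne d_{\theta_i}\}}-1_{\{d_y=d_{\theta_i}\}}\big)\nabla_\theta\rho(\theta_i,y).$$

The associated ODE is

$$\frac{d}{dt}\bar\Theta(t)=h(\bar\Theta(t)),\qquad h(\Theta)=E\,H(\Theta,z).\tag{2}$$

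Write $\bar\Theta_a$ for its solution starting at $a$. Put $t_n=\alpha_1+\dots+\alpha_n$ and $m(T)=\max\{n:t_n\le T\}$.

We make the following assumptions throughout.

(a) The cost $\rho(\theta,x)$ is twice continuously differentiable, and convex in $\theta$.

(b) The expectation in (2) exists for every $\Theta$, and $h$ is locally Lipschitz on an open set $U\subset\mathbb R^{kd}$. The ODE is considered on $U$.

(c) The gains are positive and nonincreasing, $\sum\alpha_n=\infty$, and $\sum\alpha_n^\lambda<\infty$ for some $\lambda$, which is then necessarily greater than 1.

The setting of Baras and LaVigna is the case $U=\mathbb R^{kd}$. They also assume continuous class densities, a coercive cost, and a bound $|\nabla_\theta\rho(\theta,x)|\le C_1(1+|x|^{q_1})$ for $\theta$ in each compact set.

The size of an update is controlled by

$$G_R(y)=1+\max_{|\theta|\le R}|\nabla_\theta\rho(\theta,y)|,$$

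since $|H(\Theta,z)|\le G_R(y)$ when $|\Theta|\le R$. This function is integrable. Indeed, (b) at $\Theta=(\theta,\dots,\theta)$ shows that $\nabla_\theta\rho(\theta,y)$ is integrable for each fixed $\theta$. If $|\theta|\le R$, the unit ball about $\theta$ lies in the cube $[-R-1,R+1]^d$. Denoting the vertices of this cube by $b_j$, we get from convexity

$$|\nabla_\theta\rho(\theta,y)|\le\max_j\nabla_\theta\rho(\theta,y)\cdot(b_j-\theta)\le\max_j\nabla_\theta\rho(b_j,y)\cdot(b_j-\theta),$$

so $EG_R<\infty$. Dominated convergence now gives, as $\alpha\downarrow0$ and for every $p>1$,

$$E\big[G_R1_{\{\alpha G_R\ge1\}}\big]=o(1),\qquad E\big[\min(1,\alpha G_R)^p\big]=o(\alpha).\tag{3}$$

For the second relation, note that $\alpha^{-1}\min(1,\alpha G_R)^p$ is at most $G_R$ and tends to zero.

## 3 Convergence to Stable Equilibria

### 3.1 Convergence for an Infinite Sample

**Theorem 1** *Suppose that $\bar\Theta_a(t)$ stays in a compact subset of $U$ for $0\le t\le T$. Then for every $\delta>0$, uniformly over the gain sequences,*

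$$\lim_{\alpha_1\downarrow0}P_a\Big\{\max_{n\le m(T)}|\Theta_n-\bar\Theta_a(t_n)|>\delta\Big\}=0.$$

**Theorem 2** *Let $\bar\Theta^*$ be a locally asymptotically stable equilibrium of (2), and let $Q$ be a compact subset of its domain of attraction $D^*$. Assume that*

$$\sum_nE\big[\min(1,\alpha_nG_R)^\lambda\big]<\infty\quad\text{for every }R.\tag{4}$$

*Then $\Theta_n\to\bar\Theta^*$ almost surely on the event that $\Theta_n\in Q$ for infinitely many $n$.*

Condition (4) follows from (c) whenever $EG_R^\lambda<\infty$ for every $R$. Under the growth bound of Baras and LaVigna, $E|y|^{\lambda q_1}<\infty$ is enough. The general theory that they invoke assumes moment bounds on the data, although their statement does not repeat them. Section 3.3 shows that such an assumption cannot be left out.

The proofs rest on two lemmas, in which $\lambda$ may be any number greater than 1. Write $u_+=\max(u,0)$.

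**Lemma 1** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all real $u$ and $v$,*

$$(u+v)_+^\lambda\le u_+^\lambda+\lambda u_+^{\lambda-1}\big(v+\varepsilon|v|\big)+C_\varepsilon|v|^\lambda.\tag{5}$$

**Proof of Lemma 1:**

If $u\le0$, any $C_\varepsilon\ge1$ will do. If $u>0$, we may take $u=1$ by homogeneity. By the definition of the derivative, (5) then holds without its last term on some interval $|v|\le\kappa$. For $|v|>\kappa$, each of the other terms is bounded in absolute value by a constant times $|v|^\lambda$. ∎

If $v$ is random and its mean is negative enough that $E[v+\varepsilon|v|]\le0$, the middle term of (5) can be discarded after averaging. The next lemma creates such a negative mean by subtracting a growing allowance from the squared error.

**Lemma 2** *Let $\delta,T>0$, and let $Q\subset U$ be a compact set from which all solutions of (2) exist on $[0,T]$. There are positive constants $R$, $C$ and $\bar\alpha$ such that, for all $a\in Q$ and all gains $\alpha_1,\dots,\alpha_N\le\bar\alpha$ with $t_N\le T$,*

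$$P_a\Big\{\max_{n\le N}|\Theta_n-\bar\Theta_a(t_n)|>\delta\Big\}\le C\sum_{n=1}^NEs_n^\lambda,\qquad s_n=\min\big(1,\alpha_nG_R(y_n)\big).\tag{6}$$

**Proof of Lemma 2:**

The points $\bar\Theta_a(t)$ with $a\in Q$ and $0\le t\le T$ form a compact set. After decreasing $\delta$, its closed $\delta$-neighborhood $K$ lies in $U$. Choose $R$ and $L$ so that, on $K$, we have $|\Theta|\le R$ and $h$ is $L$-Lipschitz.

Modify (1) by skipping the $n$th update whenever $s_n=1$. This changes the path with probability at most $\sum P\{s_n=1\}\le\sum Es_n^\lambda$, so it suffices to prove (6) for the modified algorithm. Put

$$w_n=\Theta_n-\bar\Theta_a(t_n),\qquad r(t)=\eta\,e^{(4L+1)t},\qquad u_n=|w_n|^2-r(t_n),$$

where $\eta>0$ is determined by $2r(T)=\delta^2$. Let $\tau$ be the first $n\le N$ with $u_n\ge\eta$, and let $\tau=\infty$ if there is none. Before time $\tau$,

$$|w_n|^2\le2r(t_n)\le\delta^2,\tag{7}$$

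and in particular $\Theta_n\in K$. It therefore suffices to bound $P\{\tau\le N\}$.

Consider step $n\le N$ on the event $\{\tau\ge n\}$. Write $t=t_{n-1}$ and $\alpha=\alpha_n$, and let $E'$ denote expectation given $\mathcal F_{n-1}$. The bounds $O(\cdot)$ and $o(\cdot)$ below are uniform in $a$, $n$, the gains and the past. Since $h(\bar\Theta_a(\cdot))$ has Lipschitz constant $L\max_K|h|$,

$$\Delta:=w_n-w_{n-1}=\alpha H(\Theta_{n-1},z_n)1_{\{s_n<1\}}-\alpha h(\bar\Theta_a(t))+O(\alpha^2).$$

Take $\bar\alpha\le1$, so that $\alpha\le s_n\le1$. Then $|\Delta|=O(s_n)$, and (3) gives

$$E'\Delta=\alpha\big[h(\Theta_{n-1})-h(\bar\Theta_a(t))\big]+o(\alpha),\qquad E'|\Delta|^2=o(\alpha).$$

Hence the increment

$$v:=u_n-u_{n-1}=2w_{n-1}\cdot\Delta+|\Delta|^2-\big[r(t+\alpha)-r(t)\big]$$

satisfies $|v|\le Ms_n$ for a constant $M$. By (7), if $\bar\alpha$ is small enough, it also satisfies

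$$E'v\le2L\alpha|w_{n-1}|^2-(4L+1)\alpha\,r(t)+o(\alpha)\le-\alpha\,r(t)+o(\alpha)\le-\tfrac12\eta\alpha.$$

As $E'|v|\le M\alpha\,EG_R$, the choice $\varepsilon=\eta/(2M\,EG_R)$ makes $E'[v+\varepsilon|v|]\le0$. Lemma 1 now yields

$$E'(u_n)_+^\lambda-(u_{n-1})_+^\lambda\le C_\varepsilon M^\lambda\,Es_n^\lambda\qquad\text{on }\{\tau\ge n\}.$$

Multiply by $1_{\{\tau\ge n\}}$, take expectations and sum over $n$. Since $u_0<0$, we obtain

$$\eta^\lambda P\{\tau\le N\}\le E\,(u_{\min(\tau,N)})_+^\lambda\le C_\varepsilon M^\lambda\sum_{n=1}^NEs_n^\lambda.\qquad∎$$

**Proof of Theorem 1:**

Apply Lemma 2 with $Q=\{a\}$, $N=m(T)$ and exponent 2. The right side of (6) is at most

$$CT\sup_{\alpha\le\alpha_1}\alpha^{-1}E\big[\min(1,\alpha G_R)^2\big],$$

which tends to zero with $\alpha_1$ by (3). ∎

**Proof of Theorem 2:**

Let $B\subset D^*$ be a closed ball about $\bar\Theta^*$, of radius $2\delta$. Since $\delta$ can be sent to zero along a sequence, it suffices to show that

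$$P\{\Theta_n\in Q\text{ infinitely often, and }\Theta_n\notin B\text{ infinitely often}\}=0.\tag{8}$$

We may enlarge $Q$ so that it contains $B$.

There is a time $S>0$ such that

$$|\bar\Theta_a(t)-\bar\Theta^*|\le\delta\qquad\text{for all }a\in Q,\ t\ge S.\tag{9}$$

Indeed, by stability, the solutions starting in some open neighborhood of $\bar\Theta^*$ stay within $\delta$ of $\bar\Theta^*$. The solution from each $a\in Q$ lies in that neighborhood at some time, and the same time serves for all starting points near $a$. By compactness, finitely many times serve for all of $Q$.

Take $R$, $C$ and $\bar\alpha$ from Lemma 2 with $T=4S$, and let $m$ be so large that $\alpha_m\le\min(\bar\alpha,S)$. Put $n_0=m$, and let $n_{j+1}$ be the first index with $t_{n_{j+1}}\ge t_{n_j}+S$. Define

$$A_j=\{\Theta_{n_j}\in Q,\text{ and }\Theta_n\notin B\text{ for some }n\in[n_{j+1},n_{j+2}]\}.$$

For $n$ in this interval, $S\le t_n-t_{n_j}\le4S$. By (9), on $A_j$ the algorithm deviates by more than $\delta$ from the solution started at $\Theta_{n_j}$. The data after time $n_j$ are independent of $\mathcal F_{n_j}$, so Lemma 2 gives

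$$P(A_j\mid\mathcal F_{n_j})\le C\sum_{n_j<n\le n_{j+2}}Es_n^\lambda.$$

If $\Theta_m\in Q$ and no $A_j$ occurs, then by induction on $j$ we have $\Theta_n\in B\subset Q$ for all $n\ge n_1$. Consequently

$$P\{\Theta_n\notin B\text{ infinitely often}\mid\mathcal F_m\}\le2C\sum_{n>m}Es_n^\lambda\qquad\text{on }\{\Theta_m\in Q\}.$$

Now fix a large $m_0$, and split the event in (8) according to the first $m\ge m_0$ with $\Theta_m\in Q$. Its probability is at most $2C\sum_{n>m_0}Es_n^\lambda$, which tends to zero as $m_0\to\infty$ by (4). ∎

### 3.2 Convergence for a Finite Sample

No densities were used above, so the $z_n$ may also be drawn with replacement from a fixed training set. Then $G_R(y)$ is bounded and (4) follows from (c). Let $U$ be the open set of those $\Theta$ for which every stored observation has a unique closest Voronoi vector. On $U$ the assignment of observations to cells is locally constant, so $h$ is continuously differentiable.

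Theorems 1 and 2 thus give the finite sample analogues (Baras & LaVigna [1990, Theorems 3 and 4]) for the ODE on $U$. At a tie $h$ can be discontinuous, so the Lipschitz hypothesis of the original Theorems 1 and 2 can fail as well. We make no claim about solutions that meet ties.

### 3.3 Remarks on the Moment Condition

This subsection is not needed for the proofs. It shows that nothing is lost by assuming (4) in the standard case

$$\rho(\theta,x)=\tfrac12|\theta-x|^2,\qquad\alpha_n=n^{-\beta},\qquad0<\beta\le1,\qquad\lambda>1/\beta.$$

A related obstruction for general martingale noise appears in (Nguyen et al. [2026, Theorem 2.2]).

Here $G_R=1+R+|y|$, and

$$\sum_{n\ge1}\min(1,n^{-\beta}G_R)^\lambda\le\int_0^\infty\min(1,x^{-\beta}G_R)^\lambda\,dx=\frac{\beta\lambda}{\beta\lambda-1}\,G_R^{1/\beta}.$$

So (4) holds if $E|y|^{1/\beta}<\infty$. If this moment is infinite, then $\sum P\{|y|>n^\beta\}=\infty$, and the second Borel–Cantelli lemma shows that almost surely $\alpha_n|y_n|>1$ infinitely often. Since

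$$|\Theta_n-\Theta_{n-1}|\ge\alpha_n\big(|y_n|-|\Theta_{n-1}|\big),$$

the Voronoi vectors then converge with probability zero.

This can happen while all the other hypotheses hold, even with finite variance. Take $d=k=1$ and $\beta=1/3$. Give the Voronoi vector class 1, give that class prior probability $3/4$, and let both classes have density $\frac32(1+|x|)^{-4}$. Then $E|y|=1/2$ and $E|y|^3=\infty$, so $\Theta_n$ almost surely fails to converge.

On the other hand $h(\Theta)=-\Theta/2$, so the origin is globally asymptotically stable. The update is $\Theta_n=(1-\sigma_n\alpha_n)\Theta_{n-1}+\sigma_n\alpha_ny_n$, with signs $\sigma_n$ of mean $1/2$. Therefore

$$E\big[\,|\Theta_n|\mid\mathcal F_{n-1}\big]\le|\Theta_{n-1}|+\tfrac12\alpha_n\big(1-|\Theta_{n-1}|\big).$$

The last term is at most $-\alpha_n$ when $\Theta_{n-1}$ is outside $Q=[-3,3]$. Summing from time $m$ until the first visit to $Q$ gives

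$$(t_n-t_m)\,P\{\Theta_m,\dots,\Theta_{n-1}\notin Q\}\le E|\Theta_m|<\infty.$$

Letting $n\to\infty$ for each $m$ shows that $Q$ is visited infinitely often with probability one. Thus Theorem 2 is false if (4) is simply deleted.

## 4 Discussion

The tracking and convergence theorems for LVQ both follow from the estimate (6), which is obtained by summing the scalar inequality (5). The growth of the allowance $r(t)$ absorbs the Lipschitz term, the discretization error and the variance of the update together, and leaves only a remainder of order $Es_n^\lambda$. The proof uses no Burkholder or exponential inequality, no martingale convergence theorem and no converse Lyapunov theorem. From the theory of ODEs it takes only existence, uniqueness and continuous dependence on the initial point.

The form of LVQ entered only through the integrable bound $G_R$. The same proof therefore applies to any recursion (1) with independent, identically distributed inputs, such a bound and a locally Lipschitz mean. As in the original theorem, the return of the Voronoi vectors to $Q$ remains a hypothesis.
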